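# A Short Proof of Prescribed-Time Tracking for Constrained Euler-Lagrangian Systems under Corrected Feasibility Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kashyap, Jagtap and Keshavan proposed a saturated, model-free barrier controller for Euler-Lagrangian (EL) systems. Their main theorem asserts that it attains a prescribed accuracy in a prescribed time, with bounded gain and within state and input limits. That theorem is false as printed, and we give three elementary counterexamples. We then prove all its conclusions, for the same control law and accuracy, under corrected hypotheses: the motion planned by the controller and the torque it requires keep a margin from their limits, and one scalar gain exceeds a threshold. The proof consists of one projection inequality and one energy estimate. With zero margin, the feasibility condition is necessary for the conclusions to hold at arbitrarily small barrier widths. For the Euclidean norm, a second short argument allows every positive gain, provided that the state and input limits leave more room.

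## 1 Introduction

A robot often has to reach a reference motion by a deadline, although its inertia and friction are poorly known and its positions, velocities and torques are limited. The study [1] addresses these state, input and temporal (SIT) constraints with one feedback law that contains no model parameters. Its main result, [1, Theorem 2], asserts that this law meets all three constraints from every initial state in an explicit viable set.

This note looks for the simplest proof of that assertion. **The assertion cannot be proved as printed, because its hypotheses do not imply its conclusion.** We therefore keep the control law and every conclusion, and change the hypotheses. The corrected theorem has a shorter proof than the argument in [1]. Table 1 compares the closest analyses.

*Table 1. Analyses of constrained tracking for unknown EL systems.*

| Result | Control law | Treatment of saturation | Argument |
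|---|---|---|---|
| [1, Thm. 2] | Barrier | Asserted lower bound on the saturation ratio | Composite Lyapunov function and lumped-uncertainty bound |
| [2, Thm. 3.2] | Two-stage funnel | Componentwise conditions on the inverse inertia | Two invariance arguments, each with two cases |
| [3, Thm. 3.1] | Super-twisting | Feasibility inequality and the ratio bound | Kronecker-product Lyapunov function |
| Theorem 2 below | That of [1], with large gain | Margin along the planned motion | Projection inequality and energy estimate |

### 1.1 Background

The controller of [1] combines time base generators (TBG) [4] with a gain that grows near an error boundary. Such gains come from funnel control [5] and barrier-function sliding modes [6, 7]. Hopfe, Ilchmann and Ryan [8] analysed funnel control under saturation by means of a feasibility inequality, and our Theorem 3 adapts that type of argument. The later studies [2, 3] treat constrained EL systems with other controllers. The study [9] reduces prescribed-time control to the invariance of a tube, using a model-based quadratic program. We know of no other proof or correction of [1, Theorem 2].

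Our tools are classical. The energy identity for the filtered error is due to Slotine and Li [10]. The inequality for the saturation is the usual characterisation of a projection onto a convex set [11]. Passivity has been combined with projections and saturations in, for example, [12, 13]. Requiring the actuator limits to dominate the torque of the desired motion is customary in model-based bounded-input tracking [14].

### 1.2 Contributions

1. We give a short proof of all conclusions of [1, Theorem 2] when the planned motion has a margin and the gain $\varrho$ is large enough (Theorem 2). It covers every $p$-norm, moving references, asymmetric limits and active saturation.
2. For $p=2$, we obtain the same conclusions for every $\varrho>0$ under stronger conditions on the limits (Theorem 3).
3. We show that the margin condition is necessary, up to strictness, for success at arbitrarily small barrier widths (Theorem 1). Three counterexamples to the printed theorem show that none of the input margin, the state margin and the gain condition can be deleted from Theorem 2.

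Section 2 formulates the problem and Section 3 discusses feasibility. Section 4 contains the main proof, which uses neither Theorem 1 nor any result of [1]. Section 5 gives the counterexamples and a comparison, and Section 6 concludes.

## 2 Problem Formulation

### 2.1 Preliminaries

*Notations.* Fix $p\in[1,\infty]$. We write $\|\cdot\|$ for the $p$-norm and $|\cdot|$ for the Euclidean norm, and likewise for the induced matrix norms. Thus $\|v\|\le\sqrt n\,|v|$ on $\mathbb R^n$. The order $\preceq$ is componentwise, $\mathbf 1$ is a vector of ones, and the initial time is $0$.

Solutions are understood in the sense of Carathéodory. We use the following standard fact [15, Section I.5]. Let a vector field on an open subset of time-state space be measurable in time, continuous in the state and locally bounded. Then maximal solutions exist, and one with a finite final time cannot remain in a compact subset of the domain.

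### 2.2 Problem Statement

Consider

$$M(q)\ddot q+C(q,\dot q)\dot q+G(q)+F(\dot q)+d(t)=u,\qquad q\in\mathbb R^n. \tag{1}$$

Here $M$ is symmetric and continuously differentiable, and $C,G,F$ are continuous. With $x=(q,\dot q)$, the constraint sets are the boxes

$$\mathcal X=\{x^-\preceq x\preceq x^+\},\qquad \mathcal U=\{u^-\preceq u\preceq u^+\},$$

where $x^\pm=(\theta^\pm,\nu^\pm)$ and $u^-\prec0\prec u^+$. The following standing hypotheses are those of [1].

**Property 1.** $\dot M-2C$ is skew-symmetric.

**Property 2.** $\underline M I\le M\le\overline M I$, with $\underline M>0$.

**Property 3.** $|C|\le\overline C|\dot q|$, $|G|\le\overline G$ and $|F|\le\overline F|\dot q|$.

**Assumption 1.** The controller has no access to $M,C,G,F,d$.

**Assumption 2.** The disturbance is measurable and $|d(t)|\le\overline d$.

**Assumption 3.** The reference $x_r=(q_r,\dot q_r)$ stays in $\mathcal X$, and $\ddot q_r$ is bounded.

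**Problem 1.** Given $T>0$, show that every maximal solution of (1) under the controller of Section 4.1 has the following properties, with $\epsilon$ as in (5).

- **(C1)** It exists on $[0,\infty)$, and the adaptive gain $K$ is bounded.
- **(C2)** $x(t)\in\mathcal X$ and $u(t)\in\mathcal U$ for all $t\ge0$.
- **(C3)** $\|x(t)-x_r(t)\|\le\epsilon$ for all $t\ge T$.

These are the conclusions of [1, Theorem 2]. Property (C3) is called prescribed-time prescribed-bound (PTPB) convergence there.

### 2.3 Transformed Tracking Errors with TBG

With $s=\min\{t/T,1\}$, the generators used in [1] are

$$h_1=1-10s^3+15s^4-6s^5,\qquad h_2=Ts(1-s)^3(1+3s). \tag{2}$$

Let $e=q-q_r$, and define the *plan*

$$z=q_r+h_1e(0)+h_2\dot e(0),\qquad x_z=(z,\dot z). \tag{3}$$

Then $x_z(0)=x(0)$, $x_z(t)=x_r(t)$ for $t\ge T$, and $\ddot z$ is bounded. The transformed and filtered errors are

$$\tilde q=q-z,\qquad \chi=\dot{\tilde q}+K_p\tilde q. \tag{4}$$

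Both vanish at $t=0$. The matrix $K_p$ is diagonal, with smallest entry $K_{\min}>0$ and largest entry $K_{\max}$. For a barrier width $\varpi>0$, the accuracy claimed in [1] is

$$\epsilon=L\varpi,\qquad L=\big\|\big(1/K_{\min},\ 1+K_{\max}/K_{\min}\big)\big\|. \tag{5}$$

## 3 Feasibility Analysis

Following the plan exactly requires the torque

$$u_z(t)=M(z)\ddot z+C(z,\dot z)\dot z+G(z)+F(\dot z)+d(t). \tag{6}$$

**Definition 1.** The plan is *strictly feasible* if there is $m>0$ such that, for all $t\ge0$,

$$x^-+2m\mathbf 1\preceq x_z(t)\preceq x^+-2m\mathbf 1, \tag{7a}$$

$$u^-+2m\mathbf 1\preceq u_z(t)\preceq u^+-2m\mathbf 1. \tag{7b}$$

This condition involves only the explicit functions (3) and (6), and no closed-loop solution. To compare it with [1], put

$$u_\circ=\min_i\min\{-u_i^-,u_i^+\},\qquad k_3=T^2\max|\ddot h_1|,\qquad k_4=T\max|\ddot h_2|.$$

The constants $k_3\approx5.77$ and $k_4\approx3.94$ do not depend on $T$.

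**Theorem 1.** *Under the standing hypotheses, the following hold.*

*(i) Let $q_r\equiv q^*$, let $x_z$ stay in $\mathcal X$, and let $\nu>0$ bound $|\dot q|$ on $\mathcal X$. For $\sigma>0$ put $\eta=\overline C\nu^2+\overline F\nu+\sigma\overline M\nu+\overline G$. Then (7b) holds with $2m=\sigma\overline M\nu$ if*

$$\overline M\Big(\frac{k_3}{T^2}|q(0)-q^*|+\frac{k_4}{T}|\dot q(0)|\Big)+\eta+\overline d\le u_\circ. \tag{8}$$

*(ii) Let $q_r\equiv q^*$ and $\dot q(0)=0$, with $x(0)$ and $(q^*,0)$ interior to $\mathcal X$. Suppose that $G(q)+d(t)$ stays in a compact subset of the interior of $\mathcal U$ for $t\ge0$ and $q$ on the segment from $q(0)$ to $q^*$. Then the plan is strictly feasible for all large $T$.*

*(iii) Suppose that $x_z$ is a uniform limit on $[0,\infty)$ of solutions of (1) with states in $\mathcal X$ and inputs in $\mathcal U$. Then (7a) and (7b) hold with $m=0$ for almost all $t$.*

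The proof is in the Appendix.

**Remark 1.** The viable set and disturbance bound of [1] are built from (8), with $u^*=\min\{\|u^-\|,\|u^+\|\}$ in place of $u_\circ$. One strong actuator makes $u^*$ large however weak the others are. The later study [3] also uses the smallest actuator limit.

## 4 Adaptive Barrier Function Control Design

### 4.1 Adaptive Controller Design

Let $D=[-I,\ I]^\top$, $\varrho,\gamma>0$ and $0<\alpha\le1/\|D\|$. On the domain $\|\chi\|<\varpi$, the control law of [1] can be written as

$$u=\operatorname{sat}(\tau),\qquad \tau=-k\chi,\qquad k=\frac{\varrho\,(\Gamma+\|D\|\|\xi\|)}{\varpi-\|\chi\|}, \tag{9}$$

$$\dot\xi=-\gamma\xi+\gamma\alpha D\chi,\qquad \xi(0)=0. \tag{10}$$

Here $\operatorname{sat}$ clips the $i$th coordinate to $[u_i^-,u_i^+]$, and $\Gamma=4\max\{1,\|\tilde q\|,\|\dot{\tilde q}\|,\|\tilde q\|\|\dot{\tilde q}\|\}$. The adaptive gain is $K=\varrho\|\chi\|/(\varpi-\|\chi\|)$. Since $\Gamma\ge4$,

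$$k\ge4\varrho/\varpi,\qquad \|\tau\|=K(\Gamma+\|D\|\|\xi\|)\ge4K. \tag{11}$$

In [1], the signal $\xi$ is generated through slack variables whose update is designed to give exactly (10). We take $\xi$ itself as the controller state. The two forms produce the same input for as long as the slack variables are defined; see Remark 4.

### 4.2 Stability Analysis

**Lemma 1.** *Suppose that $\|\chi\|\le b<\varpi$ on an interval $J$ starting at $0$. Then $\|x-x_z\|\le Lb$ and $\|\xi\|\le b$ on $J$. If $J$ is the whole interval of a maximal solution, then (C1) and (C3) hold.*

*Proof.* By (4), $\tilde q(t)=\int_0^t\exp(-K_p(t-t'))\chi(t')\,dt'$. Hence $\|\tilde q\|\le b/K_{\min}$ and

$$\|\dot{\tilde q}\|=\|\chi-K_p\tilde q\|\le(1+K_{\max}/K_{\min})\,b.$$

The same integral estimate applied to (10) gives $\|\xi\|\le\alpha\|D\|b\le b$.

If $J$ is the whole interval, then on bounded time intervals the solution stays in a compact subset of the domain, so it is global. Moreover $K\le\varrho b/(\varpi-b)$, and (C3) follows from $x_z=x_r$ on $[T,\infty)$. ∎

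Substituting (4) into (1) gives

$$M\dot\chi+C\chi=u-w,\qquad w(t,x)=M(\ddot z-K_p\dot{\tilde q})+C(\dot z-K_p\tilde q)+G+F+d, \tag{12}$$

where $M,C,G,F$ are evaluated at $x$. Note that $w(t,x_z(t))=u_z(t)$.

Suppose that the plan is strictly feasible. The function $w-d$ is continuous in $(x,x_z,\ddot z)$, and hence uniformly continuous on bounded sets. We can therefore fix $b\in(0,\varpi)$, independent of $\varrho$, such that

$$Lb\le m,\qquad\text{and}\qquad |w(t,x)-u_z(t)|\le m\ \text{ whenever }\ \|x-x_z(t)\|\le Lb. \tag{13}$$

With $R=\max_{v\in\mathcal U}|v|$, put

$$\varrho_*=\frac{R^2\varpi}{16\,m\,b}\sqrt{n\overline M/\underline M}. \tag{14}$$

**Theorem 2.** *Assume the standing hypotheses, and let the plan be strictly feasible. Let $K_p,\varpi,\gamma,\alpha$ be any parameters as above, and let $\varrho>\varrho_*$. Then every maximal solution of (1), (9), (10) satisfies (C1), (C2) and (C3).*

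*Proof.* Let $v\in\mathcal U$. Clipping gives $(u_i-\tau_i)(u_i-v_i)\le0$ for each $i$. Summing over $i$ and using $\tau=-k\chi$, we obtain

$$k\,\chi^\top(u-v)\le u^\top(v-u)\le|v|^2/4\le R^2/4. \tag{15}$$

Let $J$ be the largest interval starting at $0$ on which $\|\chi\|\le b$. On $J$, Lemma 1, (13) and (7a) give $x\in\mathcal X$. Likewise, (13) and (7b) show that $v=w-m\chi/|\chi|$ lies in $\mathcal U$ whenever $\chi\ne0$.

Put $V=\chi^\top M\chi$ and $a=R^2\varpi/(16m\varrho)$. By (12), Property 1, (15) and $k\ge4\varrho/\varpi$, at almost every time in $J$ with $\chi\neq0$,

$$\tfrac12\dot V=\chi^\top(u-w)=\chi^\top(u-v)-m|\chi|\le m\,(a-|\chi|). \tag{16}$$

If $V>\overline Ma^2$, then $|\chi|>a$, so $\dot V<0$. As $V$ is locally absolutely continuous and $V(0)=0$, it follows that $V\le\overline Ma^2$ on $J$. Therefore

$$\|\chi\|\le a\sqrt{n\overline M/\underline M}=b\varrho_*/\varrho<b\qquad\text{on }J.$$

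By continuity, $J$ is the whole interval of existence. Lemma 1 gives (C1) and (C3). Finally, $x\in\mathcal X$ on $J$ and $u\in\mathcal U$ by (9), which is (C2). ∎

**Remark 2 (robustness and locality).** The difference $w-u_z$ does not contain $d$, and $\ddot z$ is bounded uniformly over $x(0)\in\mathcal X$. So one threshold $\varrho_*$ serves all initial states and disturbances that satisfy (7a) and (7b) with a common $m$. Suppose that the reference itself satisfies these conditions for a class of disturbances. Since $(z,\dot z,\ddot z)$ depends affinely on $x(0)$ with bounded coefficients, they hold with $m/2$ for all $x(0)$ near $x_r(0)$. This gives robust local PTPB convergence in the sense of [1, Definition 2].

**Remark 3 (sharpness).** Fix the plan, $d$ and $K_p$. Suppose that (C1) and (C2) hold along a sequence $\varpi\to0$, with any choice of the other gains. A bounded $K$ forces $\sup_t\|\chi\|<\varpi$, so by Lemma 1 the solutions converge uniformly to $x_z$. Theorem 1(iii) then gives (7a) and (7b) with $m=0$ almost everywhere.

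**Remark 4 (slack variables).** The implementation in [1] stores the componentwise square roots of

$$y=\xi+g-c\mathbf 1. \tag{17}$$

Here $c>0$ and $\kappa>0$ are design constants, and $g$ has the entries

$$\min\{\dot q_i-\nu_i^-,\ \kappa(q_i-\theta_i^-)+\dot e_i\},\qquad \min\{\nu_i^+-\dot q_i,\ \kappa(\theta_i^+-q_i)-\dot e_i\}.$$

Its update is nonsingular while $y\succ0$. In Theorem 2, every coordinate of $x$ stays at least $m$ from its limits, and $|\dot e_i|\le\nu_i^+-\nu_i^-$. Hence $g\succeq m\mathbf 1$ if $\kappa\ge1+\max_i(\nu_i^+-\nu_i^-)/m$. If also $c+b<m$, then $y\succ0$ for all time, and Theorem 2 applies to that implementation too. For the choice $c=\varpi$ made in [1], it suffices that $\varpi\le m/2$.

The condition on $\varrho$ can be exchanged for more room in the constraints. Let $p=2$. Let $W>0$ bound $|w+C\chi|$ over all $t\ge0$ and $|x-x_z(t)|\le\epsilon$, and put $A=\frac W4\sqrt{\overline M/\underline M}$. These finite constants do not depend on $\varrho$.

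**Theorem 3.** *Assume the standing hypotheses and $p=2$. Suppose that $\mathcal X$ contains the ball of radius $\epsilon$ about $x_z(t)$ for every $t\geq0$, and that*

$$u_\circ>A\big(4\max\{1,\epsilon^2\}+\sqrt2\,\varpi\big). \tag{18}$$

*Then, for every $\varrho>0$, every maximal solution of (1), (9), (10) satisfies (C1), (C2) and (C3), with $K\le A$.*

*Proof.* Put $a=\varpi A/(\varrho+A)$, so that $K>A$ exactly when $|\chi|>a$. Choose $b\in(a,\varpi)$ so close to $a$ that (18) still holds with $\varrho b/(\varpi-b)$ in place of $A$. Let $J$ be the largest interval starting at $0$ on which $|\chi|\le b$.

On $J$, Lemma 1 gives $x\in\mathcal X$, $\Gamma\le4\max\{1,\epsilon^2\}$ and $|D||\xi|\le\sqrt2\,\varpi$. By (11), $|\tau|\le u_\circ$, so $u=\tau$. Thus $M\dot\chi=\tau-\hat w$, where $\hat w=w+C\chi$ and $|\hat w|\le W$.

If $|\chi|>a$, then $|\tau|>4A$, and so

$$\tau^\top M^{-1}\tau>16A^2/\overline M=W^2/\underline M\ge\hat w^\top M^{-1}\hat w.$$

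The Cauchy-Schwarz inequality for $M^{-1}$ then gives $k\chi^\top\dot\chi=-\tau^\top M^{-1}(\tau-\hat w)<0$ at almost all such times. Hence $|\chi|\le a<b$ on $J$. So $J$ is the whole interval of existence, and Lemma 1 completes the proof. ∎

## 5 Results and Discussion

### 5.1 Feasibility Verification

Besides the standing hypotheses, [1, Theorem 2] requires a sufficiently large $T$ and an initial state in the viable set of [1, Theorem 1]. For $q_r\equiv q^*$ and $d\equiv0$, these requirements are met under the following conditions. Here $\eta$ is as in Theorem 1(i), with $\nu=\|\nu^+\|$.

- The constant $\sigma$ satisfies $\eta<u^*$ and $\sigma\ge2\max\{\nu,\bar e\}/\|\theta^+-\theta^-\|_\infty$, where $\bar e=\max_{\mathcal X}\big(\tfrac{15}{8T}\|q-q^*\|_\infty+\|\dot q\|_\infty\big)$.
- The initial state lies in $\mathcal X$ and satisfies (8) in the $p$-norm, with $\overline d=0$ and with $u^*$ in place of $u_\circ$. The further barrier inequalities $-\sigma(q-\theta^-)\preceq\dot{\tilde q}\preceq\sigma(\theta^+-q)$ then hold initially, because $\dot{\tilde q}(0)=0$.
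- The time $T$ exceeds a lower bound, which for $M=I$ is at most $2\max\{\|x^-\|,\|x^+\|\}/u^*$.

All three examples below have

$$M=I,\quad C=0,\quad F=d=q_r=0,\quad \mathcal X=[-1,1]^{2n},\quad n\le2,\quad T\ge2.$$

Take $\overline M=\overline C=\overline F=1$ and $\overline G=\sigma=2$. Then $\nu\le2$ and $\bar e<2$, and the first term of (8) will be at most $1$. For $n=1$ we have $\eta=6$ and will have $u^*=10$. For $n=2$ we have $\eta\le12$ and will have $u^*\ge100$. So each example satisfies all the conditions above, for every $p$.

### 5.2 Counterexamples

**Example 1 (no input margin).** Let $n=2$, $G=(2,0)$, $\mathcal U=[-1,1]\times[-100,100]$ and $x(0)=0$. Condition (7a) holds. Every admissible input gives $\ddot q_1=u_1-2\le-1$, so $q_1(t)\le-t^2/2$. Hence no controller with values in $\mathcal U$ achieves (C2) or (C3), whatever $T$ is.

**Example 2 (no state margin).** Let $n=1$, $G=0$, $\mathcal U=[-10,10]$ and $x(0)=(0,\tfrac12)$. Then $z=h_2/2$ and $|u_z|\le1$, so (7b) holds. By (2), $z(T/3)=8T/81$. If (C1) holds, then $|\chi|<\varpi$, and integrating (4) gives

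$$q(T/3)\ge8T/81-\varpi/K_p.$$

This exceeds $1$ once $T>\frac{81}8(1+\varpi/K_p)$. Thus, for any fixed gains, the printed theorem fails for all sufficiently large $T$.

**Example 3 (small gain).** Let $n=1$, $G=1$, $\mathcal U=[-10,10]$ and $x(0)=0$. The plan $z\equiv0$ is strictly feasible. Take $K_p=\frac18$, $\varpi=\frac12$ and $\varrho\le\frac1{10}$, and suppose that (C1) and (C2) hold. Then $\Gamma=4$ and $\|D\|\|\xi\|\le1$. Whenever $\chi\ge-\frac14$, we have $u\le5\varrho\le\frac12$, and so

$$\dot\chi=u-1+\dot q/8\le-\tfrac38.$$

Therefore $\chi\le-\frac14$ for all $t\ge\frac23$. From then on $\dot q=\chi-q/8\le-\frac18$, which contradicts $q\ge-1$.

### 5.3 Comparison With Related Studies

The argument in [1] writes $u=\Pi\tau$ with $\Pi$ diagonal. It appeals to the density of the real numbers for a constant $r>0$ with $\Pi\ge rI$. Such a number exists at each instant, but the argument needs one that is independent of time.

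That requirement is equivalent to (C1). If such an $r$ exists along a maximal solution, then (11) gives $4K\le\|\tau\|\le\sqrt nR/r$. So $\|\chi\|=\varpi K/(\varrho+K)$ stays away from $\varpi$, and Lemma 1 yields (C1) and (C3). Conversely, (C1) and Lemma 1 bound $\tau$, which supplies $r$.

The argument in [1] also takes the slack variables to exist for all time. Granting this as well, $y\succeq0$ and $\|\xi\|<\varpi=c$ in (17) give $g\succ0$, which is the form in which [1] verifies the state constraints. Thus, under its two unproved premises, the conclusions of that argument follow for all gains without any Lyapunov function.

The real task is to keep $\chi$ away from the barrier without those premises, and (15) and (16) do this. They need no saturation ratio, no Lyapunov term for $\xi$ and no term-by-term bound on the uncertainty. They also avoid the componentwise hypotheses on $M^{-1}$ and the case analysis used for the controller of [2].

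## 6 Conclusion

The main theorem of [1] is false under its printed hypotheses. Its conclusions hold for the same control law when the plan is strictly feasible and $\varrho>\varrho_*$. For $p=2$, they hold for every $\varrho>0$ under the stronger conditions of Theorem 3. The state limits do not appear in (9) or (10), so the plan must be chosen to respect them. We have not optimised $\varrho_*$, and we do not treat plans that touch a limit.

## Appendix: Proof of Theorem 1

(i) By (3), $|\ddot z|\le k_3|q(0)-q^*|/T^2+k_4|\dot q(0)|/T$. Properties 2 and 3 and (8) give

$$|u_z|\le\overline M|\ddot z|+\overline C\nu^2+\overline F\nu+\overline G+\overline d\le u_\circ-\sigma\overline M\nu.$$

This implies (7b).

(ii) Since $\dot h_1=-30s^2(1-s)^2/T\le0$, we have $0\le h_1\le1$. So $z$ stays on the stated segment, and by convexity $(z,0)$ stays in a compact subset of the interior of $\mathcal X$ that does not depend on $T$. Uniformly in $t$, we have $\dot z=O(1/T)$ and $\ddot z=O(1/T^2)$. Properties 2 and 3 then give $u_z-G(z)-d=O(1/T)$. Both (7a) and (7b) follow for large $T$.

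(iii) Let $x_j\to x_z$ be the solutions, and let $u_j$ be their inputs. Since $\mathcal X$ is closed, $x_z(t)\in\mathcal X$. Write (1) as

$$u=\tfrac{d}{dt}\big(M(q)\dot q\big)+N(x)+d,\qquad N=C\dot q-\dot M\dot q+G+F,$$

where $N$ is continuous in $x$. Integrating and using uniform convergence gives $\int_{t_1}^{t_2}u_j\to\int_{t_1}^{t_2}u_z$ for all $t_1<t_2$. The set $\mathcal U$ is closed and convex, so it contains every interval average of $u_j$, and hence of $u_z$. Lebesgue's differentiation theorem gives $u_z(t)\in\mathcal U$ for almost all $t$. ∎

## References

[1] C. S. Kashyap, P. Jagtap and J. Keshavan, "Tracking control of Euler-Lagrangian systems with prescribed state, input, and temporal constraints," arXiv:2503.01866, 2025.

[2] R. Das and P. Jagtap, "Prescribed performance control of unknown Euler-Lagrange systems under input constraints," arXiv:2507.01426, 2025.

[3] C. S. Kashyap and J. Keshavan, "Derivative-free generalized multivariable super-twisting control for constrained Euler-Lagrange systems," arXiv:2609.34379, 2026.

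[4] H. M. Becerra, C. R. Vázquez, G. Arechavaleta and J. Delfin, "Predefined-time convergence control for high-order integrator systems using time base generators," *IEEE Trans. Control Syst. Technol.*, vol. 26, no. 5, pp. 1866–1873, 2018.

[5] A. Ilchmann, E. P. Ryan and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM Control Optim. Calc. Var.*, vol. 7, pp. 471–493, 2002.

[6] H. Obeid, L. M. Fridman, S. Laghrouche and M. Harmouche, "Barrier function-based adaptive sliding mode control," *Automatica*, vol. 93, pp. 540–544, 2018.

[7] K. Shao, J. Zheng, R. Tang, X. Li, Z. Man and B. Liang, "Barrier function based adaptive sliding mode control for uncertain systems with input saturation," *IEEE/ASME Trans. Mechatronics*, vol. 27, no. 6, pp. 4258–4268, 2022.

[8] N. Hopfe, A. Ilchmann and E. P. Ryan, "Funnel control with saturation: Linear MIMO systems," *IEEE Trans. Autom. Control*, vol. 55, no. 2, pp. 532–538, 2010.

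[9] D. Gadginmath, A. Allibhoy and F. Pasqualetti, "Constricting tubes for prescribed-time safe control," arXiv:2603.17003, 2026.

[10] J.-J. E. Slotine and W. Li, "On the adaptive control of robot manipulators," *Int. J. Robotics Research*, vol. 6, no. 3, pp. 49–59, 1987.

[11] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[12] N. Vanspranghe, P. Lorenzetti, L. Paunonen and G. Weiss, "Projected integral control of impedance passive nonlinear systems," arXiv:2506.14267, 2025.

[13] T. Govindaraj and L. Paunonen, "Output regulation for impedance passive systems with input saturation," arXiv:2506.16365, 2025.

[14] A. Zavala-Río, E. Aguiñaga-Ruiz and V. Santibáñez, "Global trajectory tracking through output feedback for robot manipulators with bounded inputs," *Asian J. Control*, vol. 13, pp. 430–438, 2011.

[15] J. K. Hale, *Ordinary Differential Equations*, 2nd ed. Krieger, 1980.
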